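\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RHK}{\mathcal{R}_{\mathrm{HK}}}
\newcommand{\Rz}{\mathcal{R}_0}

\begin{document}

\title{A Short Proof of Capacity to within 3 bits for the Gaussian
Parallel Channel with a Cognitive Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Parallel Channel with a Cognitive Relay (PC-CR), two links that do
not interfere with each other share an in-band relay that knows both
messages in advance. Rini, Tuninetti and Devroye showed that, for the
complex single-antenna Gaussian PC-CR, a rate-splitting inner bound is
within 3~bits/s/Hz of capacity for all channel gains. Their argument uses
several outer bounds and a different signaling scheme in each of five
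parameter regimes. This note gives a short, self-contained proof with one
outer bound and one Gaussian input, both valid for all gains. The proof
also gives a smaller gap: 1~bit/s/Hz for the user with the stronger link
from the relay, and 2~bits/s/Hz for the other user.
\end{abstract}

\section{Introduction}

A relay that knows the messages of two users can help either of them, but
what it sends for one is also heard by the other. The Parallel Channel with
a Cognitive Relay (PC-CR) isolates this conflict. It is the InterFerence
Channel with a Cognitive Relay (IFC-CR) without the two cross links, so that
all interference comes from the relay. Rini, Tuninetti and Devroye
\cite[Th.~6]{RTD11} showed that an inner bound of Han--Kobayashi type is
within 3~bits/s/Hz of the capacity of the Gaussian PC-CR (GPC-CR). The
purpose of this note is to prove that theorem without dividing the channels
into regimes.

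\smallskip
{\bf Past Work.}
Achievable regions for the IFC-CR appear in
\cite{SE07,SVJS08,JMGC09,RTDG}. A general outer bound in the manner of
Sato~\cite{Sato} was derived in \cite[Th.~III.1]{RTD10}, and the capacity
of the linear deterministic PC-CR, a pentagon, in
\cite[Cor.~IV.2]{RTD10}.

The Gaussian argument of \cite{RTD11} follows the deterministic one. It
splits the gains into five regimes and approaches the corner points of a
piecewise linear outer bound with schemes chosen regime by regime. Small
gains are treated with two more outer bounds, one of which rests on the
entropy power inequality. The argument is outlined in \cite{RTD11}, with
the details deferred to a longer manuscript.

Dytso \emph{et al.}~\cite{DRDT} obtain constant gaps for the symmetric
IFC-CR with cross links in certain regimes. They also report that the result
of \cite{RTD11} was later improved to a capacity result by means of a new
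outer bound. We take this to refer to \cite{CHN}, whose text we were unable
to consult. We therefore do not claim that our constants are the best
known. An exact solution for all gains has to include the converse for the
Gaussian broadcast channel, which is the case of zero direct gains. The
converse used here needs only Fano's inequality and the Gaussian maximum
entropy bound.

\smallskip
{\bf Contributions and Paper Organization.}
The simplification comes from using one number $t$ in both bounds. In the
converse, $t$ bounds the error with which either destination, given its own
message, can estimate the relay's signal. In the code, $t$ is the power that
the relay spends on private data. After fixing the model in
Section~\ref{sec:model}, we proceed by:

\noindent $\bullet$ proving one outer bound, a pentagon with no free
parameter (Section~\ref{sec:outer}),

\noindent $\bullet$ achieving a pentagon of the same form with one Gaussian
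input, and checking that it lies in the inner bound of \cite{RTD11}
(Section~\ref{sec:inner}),

\noindent $\bullet$ comparing the two pentagons term by term, which gives
gaps of 1 and 2 bits (Section~\ref{sec:gap}).

The individual tools are known. The side information in the converse is
that of \cite{Sato,RTD10}. Rate splitting is from \cite{HK}, and non-unique
decoding of the other user's common message is as in \cite{CMGE}. A relay
codeword indexed by parts of both messages is used in \cite{RTDG}. Placing
private interference at the noise level is the rule of \cite{ETW}, and
\cite{RTD11} applies it at the relay for some of its corner points. What is
added here is the observation that one such input, matched to the converse
through $t$, serves every channel and every rate pair. No result of these
papers is assumed.

\section{Channel Model}
\label{sec:model}

Logarithms are to base 2, $\Ccal(x)=\log(1+x)$ and $[x]^+=\max\{x,0\}$.
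Throughout, $(i,j)$ ranges over $(1,2)$ and $(2,1)$. The GPC-CR has complex
inputs $X_1,X_2,X_c$ and outputs
\begin{equation}
Y_i=a_iX_i+b_iX_c+Z_i,
\label{eq:channel}
\end{equation}
where $a_i,b_i\ge0$ are the gains called $|h_{ii}|,|h_{ic}|$ in
\cite{RTD11}. The noise $Z_i\sim\Nc(0,1)$ is proper complex Gaussian and
i.i.d.\ over time. Each destination's error probability depends only on its
own noise, so we may take $Z_1$ and $Z_2$ independent.

The messages $W_i$ are independent and uniform on $[1:2^{NR_i}]$. Source $i$
sends $X_i^N(W_i)$, the relay sends $X_c^N(W_1,W_2)$, and destination $i$
estimates $W_i$ from $Y_i^N$. With the norm
\[
\|S^N\|=\Big(\frac1N\sum_{n=1}^N\E|S_n|^2\Big)^{1/2},
\]
the power constraints are $\|X_k^N\|\le1$ for $k\in\{1,2,c\}$. The capacity
region is the closed convex hull of the rate pairs for which both error
probabilities can be driven to zero. As in \cite{DRDT}, a region is
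\emph{within $g$ bits of capacity} if it contains $([R_1-g]^+,[R_2-g]^+)$
for every $(R_1,R_2)$ in the capacity region.

We number the users so that $b_1\ge b_2$, and set
\begin{equation}
t=\frac{1}{1+b_2^2}.
\label{eq:t}
\end{equation}

\section{Outer Bound}
\label{sec:outer}

Define
\[
M_i=\Ccal\big((a_i+b_i)^2\big),\qquad
P_i=\Ccal\big((a_i+b_i\sqrt t)^2\big).
\]

\begin{thm}
\label{thm:outer}
Every pair in the capacity region of the GPC-CR satisfies, for both choices
of $(i,j)$,
\begin{equation}
R_i\le M_i,\qquad R_1+R_2\le M_i+P_j.
\label{eq:outer}
\end{equation}
\end{thm}

\begin{IEEEproof}
The Gaussian maximum entropy bound \cite{CT} states that, if $S^N$ is
independent of $Z_i^N$, then
\begin{equation}
h(S^N+Z_i^N)-h(Z_i^N)\le N\,\Ccal\big(\|S^N\|^2\big).
\label{eq:maxent}
\end{equation}
By the triangle inequality $\|a_iX_i^N+b_iX_c^N\|\le a_i+b_i$, and so
$I(W_1,W_2;Y_i^N)\le NM_i$. With Fano's inequality this gives $R_i\le M_i$.

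For the sum rate, Fano's inequality, the independence of the messages and
the chain rule give, with $\epsilon_N\to0$,
\begin{align*}
&N(R_1+R_2-\epsilon_N)\\
&\quad\le I(W_i;Y_i^N)+I(W_j;Y_i^N,Y_j^N|W_i)\\
&\quad= I(W_1,W_2;Y_i^N)+I(W_j;Y_j^N|W_i,Y_i^N)\\
&\quad\le NM_i+h(Y_j^N|W_i,Y_i^N)-h(Z_j^N).
\end{align*}
From $(W_i,Y_i^N)$ one can form the estimate
$\widehat X_c^N=b_i(Y_i^N-a_iX_i^N)/(1+b_i^2)$. Its error
$D^N=X_c^N-\widehat X_c^N$ satisfies
\[
D^N=\frac{X_c^N-b_iZ_i^N}{1+b_i^2},\qquad
\|D^N\|^2\le\frac1{1+b_i^2}\le t.
\]
Subtracting $b_j\widehat X_c^N$ from $Y_j^N$ and dropping the conditioning
yields
\[
h(Y_j^N|W_i,Y_i^N)\le h(a_jX_j^N+b_jD^N+Z_j^N).
\]
The sequence $a_jX_j^N+b_jD^N$ is independent of $Z_j^N$ and has norm at
most $a_j+b_j\sqrt t$. By \eqref{eq:maxent}, the right side is at most
$h(Z_j^N)+NP_j$. Hence achievable pairs satisfy \eqref{eq:outer}, and these
inequalities define a closed convex set.
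\end{IEEEproof}

\section{Inner Bound}
\label{sec:inner}

Let $\RHK$ be the region of \cite[Th.~5]{RTD11}. It consists of the
non-negative pairs that satisfy, for both choices of $(i,j)$,
\begin{subequations}
\label{eq:HK}
\begin{align}
R_i&\le I(Y_i;X_i,U_{ic}|U_{jc},Q),\\
R_1+R_2&\le I(Y_i;X_i,U_{1c},U_{2c}|Q)\nonumber\\
&\quad+I(Y_j;X_j|U_{1c},U_{2c},Q),\\
R_1+R_2&\le I(Y_i;X_i,U_{jc}|U_{ic},Q)\nonumber\\
&\quad+I(Y_j;X_j,U_{ic}|U_{jc},Q),\\
2R_i+R_j&\le I(Y_i;X_i,U_{1c},U_{2c}|Q)\nonumber\\
&\quad+I(Y_i;X_i|U_{1c},U_{2c},Q)\nonumber\\
&\quad+I(Y_j;X_j,U_{ic}|U_{jc},Q),
\end{align}
\end{subequations}
for some distribution
\[
P_QP_{U_{1c},X_1|Q}P_{U_{2c},X_2|Q}P_{X_c|U_{1c},U_{2c},X_1,X_2,Q}
\]
that meets the power constraints. The time-sharing variable $Q$ makes $\RHK$
convex.

We use the same input for every channel: $X_1,X_2,U$ are independent
$\Nc(0,1)$, and
\begin{equation}
X_c=\sqrt t\,X_1+\sqrt{1-t}\,U.
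\label{eq:input}
\end{equation}
For this input, put
\[
m_i=I(Y_i;X_i,U),\qquad p_i=I(Y_i;X_i|U).
\]

\begin{thm}
\label{thm:inner}
Let $\Rz$ be the set of non-negative pairs that satisfy, for both choices of
$(i,j)$,
\begin{equation}
R_i\le m_i,\qquad R_1+R_2\le m_i+p_j.
\label{eq:inner}
\end{equation}
Then $\Rz$ lies in the capacity region. It also lies in $\RHK$, and
time-sharing between two jointly Gaussian distributions in \eqref{eq:HK}
suffices for this.
\end{thm}

\begin{IEEEproof}
\emph{Achievability.}
Given a pair in $\Rz$, split message $i$ as $w_i=(w_{ip},w_{ic})$, with
rates $R_{ip}=\min\{R_i,p_i\}$ and $R_{ic}=[R_i-p_i]^+$. Then
\begin{subequations}
\label{eq:split}
\begin{align}
R_{ip}&\le p_i,\\
R_i+R_{jc}&=\max\{R_i,\,R_1+R_2-p_j\}\le m_i.
\end{align}
\end{subequations}
After multiplying all rates by a factor slightly below one, we may assume
that each inequality is strict unless its left side is zero.

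Draw independent codewords $X_1^N(w_1)$, $X_2^N(w_2)$ and
$U^N(w_{1c},w_{2c})$ with i.i.d.\ $\Nc(0,1)$ entries. The relay combines
them as in \eqref{eq:input}. Let $f$ denote the densities of $N$ i.i.d.\
copies of $(U,X_i,Y_i)$, and say that a triple $(u,x,y)$ \emph{passes} if
\[
\frac{f(y|u,x)}{f(y|u)}\ge2^{N(p_i-\epsilon)}
\quad\text{and}\quad
\frac{f(y|u,x)}{f(y)}\ge2^{N(m_i-\epsilon)}.
\]
This is the usual threshold test~\cite{Shannon}. Destination $i$ looks for
the unique $\hat w_i$ such that
$(U^N(\hat w_{1c},\hat w_{2c}),X_i^N(\hat w_i),Y_i^N)$ passes for some
$\hat w_{jc}$.

The transmitted triple passes with probability tending to one, by the law of
large numbers. The candidates with $\hat w_i\ne w_i$ are of two kinds.
\begin{itemize}
\item At most $2^{NR_{ip}}$ have the correct common pair. Their $X_i^N$ is
independent of $(U^N,Y_i^N)$, so the first ratio has mean one. By Markov's
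inequality, each passes with probability at most $2^{-N(p_i-\epsilon)}$.
\item At most $2^{N(R_i+R_{jc})}$ have a wrong common pair. Their
$(U^N,X_i^N)$ is independent of $Y_i^N$, so the second ratio has mean one.
Each passes with probability at most $2^{-N(m_i-\epsilon)}$.
\end{itemize}
If a left side of \eqref{eq:split} is zero, there is no candidate of the
corresponding kind. So for small $\epsilon$ the union bound makes the error
probabilities vanish on average over codebooks, and hence for some sequence
of codebooks.

To meet the power constraints, draw the entries with variance slightly below
one. By continuity of $m_i$ and $p_i$, the strict inequalities persist. A
node whose word has energy above $N$ sends zero instead, an event of
vanishing probability.

\smallskip
\emph{Inclusion in $\RHK$.}
Take $Q$ constant, $U_{1c}=U$, and $U_{2c}\sim\Nc(0,1)$ independent of
everything else. Then \eqref{eq:HK} consists of
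\[
R_1\le m_1,\qquad R_2\le p_2,\qquad R_1+R_2\le m_2+p_1,
\]
and the three pairwise sums of these inequalities. So $\RHK$ contains every
point of $\Rz$ with $R_2\le p_2$. Taking $U_{2c}=U$ instead, it contains
every point of $\Rz$ with $R_1\le p_1$. Any remaining point of $\Rz$ is
$(p_1+x,p_2+y)$ with $x,y>0$ and $p_i+x+y\le m_i$ for $i=1,2$. It lies on
the segment from $(p_1+x+y,p_2)$ to $(p_1,p_2+x+y)$. Both endpoints are
points of $\Rz$ of the kinds just covered, and $\RHK$ is convex.
\end{IEEEproof}

\section{Constant Gap}
\label{sec:gap}

\begin{thm}
\label{thm:gap}
Consider any GPC-CR, with the users numbered so that $b_1\ge b_2$. If
$(R_1,R_2)$ is in the capacity region, then
\[
\big([R_1-1]^+,\,[R_2-2]^+\big)\in\Rz\subseteq\RHK.
\]
In particular, the inner bound of \cite[Th.~5]{RTD11} is within 2~bits/s/Hz,
and hence within 3~bits/s/Hz, of capacity. The two users together lose at
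most 3~bits/s/Hz.
\end{thm}

\begin{IEEEproof}
With the input \eqref{eq:input}, the outputs are
\begin{align*}
Y_1&=(a_1+b_1\sqrt t)X_1+b_1\sqrt{1-t}\,U+Z_1,\\
Y_2&=a_2X_2+b_2\sqrt{1-t}\,U+(b_2\sqrt t\,X_1+Z_2).
\end{align*}
Since $tb_2^2<1$, we have $\Ccal(tb_2^2)<1$. Also
$\Ccal(x^2+y^2)\ge\Ccal((x+y)^2)-1$ for all real $x,y$. Therefore
\begin{subequations}
\label{eq:compare}
\begin{align}
m_1&\ge\Ccal(a_1^2+b_1^2)\ge M_1-1,\label{eq:m1}\\
p_1&=P_1,\\
m_2&=\Ccal(a_2^2+b_2^2)-\Ccal(tb_2^2)\ge M_2-2,\label{eq:m2}\\
p_2&=\Ccal(a_2^2+tb_2^2)-\Ccal(tb_2^2)\ge P_2-2.
\end{align}
\end{subequations}
In short, $M_i-i\le m_i$ and $P_j-j\le p_j$. By Theorem~\ref{thm:outer},
\begin{equation}
R_i-i\le m_i,\qquad R_1+R_2-3\le m_i+p_j.
\label{eq:shift}
\end{equation}
Thus $(R_1-1,R_2-2)$ satisfies \eqref{eq:inner}.

It remains to take positive parts. The sum $[R_1-1]^+ +[R_2-2]^+$ is one of
$0$, $R_i-i$, $R_j-j$ and $R_1+R_2-3$. In view of \eqref{eq:shift} and
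$m_i,p_j\ge0$, we need only show that $R_j-j\le m_i+p_j$. From
\[
t\big(1+(a_j+b_j)^2\big)\le1+(a_j+b_j\sqrt t)^2
\]
we get $R_j\le M_j\le P_j+\Ccal(b_2^2)$. The expressions in \eqref{eq:m1}
and \eqref{eq:m2} give $m_1\ge\Ccal(b_2^2)$ and $m_2\ge\Ccal(b_2^2)-1$.
Hence
\begin{align*}
R_1-1&\le P_1+\big(\Ccal(b_2^2)-1\big)\le p_1+m_2,\\
R_2-2&\le (P_2-2)+\Ccal(b_2^2)\le p_2+m_1.
\end{align*}
So the pair lies in $\Rz$, and $\Rz\subseteq\RHK$ by
Theorem~\ref{thm:inner}. The last assertions follow because lowering a rate,
while keeping it non-negative, does not leave $\Rz$.
\end{IEEEproof}

\section{Conclusion and Future Work}

One relay power split, which depends only on the weaker relay link, achieves
the capacity region of the GPC-CR to within 1~bit for one user and 2~bits
for the other. The losses can be read from \eqref{eq:compare}. Each user
gives up at most one bit of coherent combining gain, and user~2 gives up at
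most one more by treating the relay's private signal as noise. We do not
claim that these constants are optimal. The proof relies on the absence of
cross links, and it leaves open whether a similar matching of estimation
error and private power can shorten the analysis of the general IFC-CR.

\end{document}
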